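# Exact critical exponents in the field potential of independent neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touboul and Destexhe showed that independent neurons can imitate several signatures of criticality, but the exponents they reported violate the crackling relation. We construct an example that satisfies it, with exactly the exponents of critical branching. Independent Poisson neurons of constant rate act as point sources in three dimensions, and their low-pass filtered field potential is recorded along a linear probe. Avalanches are groups of peaks connected through adjacent electrodes, and last from their first peak to their last. We let the number of neurons, the recording time and the density of electrodes tend to infinity, in this order. The limiting size law is $P(S\ge s)=s^{-1/2}$ for every integer $s\ge1$. Durations have exponent 2, the mean size grows as the square of the duration, and mean shapes collapse onto an explicit curve. No parameter is tuned.

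## I. Introduction

Bursts of neuronal activity often have broadly distributed sizes and durations. Since Beggs and Plenz detected these avalanches in the peaks of local field potentials (LFPs) [1], they have been compared with a critical branching process. In that process, sizes are distributed as $s^{-\tau}$, durations as $t^{-\alpha}$, and the mean size at duration $t$ grows as $t^\gamma$, with $(\tau,\alpha,\gamma)=(3/2,2,2)$. These values obey the crackling relation

$$\gamma=\frac{\alpha-1}{\tau-1}.\tag{1}$$

Together with the collapse of mean avalanche shapes, this relation is a standard test of criticality [2,3].

Touboul and Destexhe [4] asked how much of this picture survives without interactions. For independent neurons sharing a fluctuating rate, they reported shape collapse and exponents near $(3/2,2,3/2)$. They suggested that the failure of (1) might distinguish such systems from critical ones. They also computed LFPs from Coulomb's law, and observed apparent power laws even at constant firing rate. That observation was numerical, and its exponent varied with the bin size.

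Later work narrowed the gap. A suitably chosen common drive gives size and duration exponents near $3/2$ and $2$, with $\gamma=1$ [5]. Relation (1) can hold for exponents fitted on truncated ranges [6], and in simulations with a common modulation [7] or slow latent variables [8]; the latter typically give $\gamma$ between 1.1 and 1.3. Causally defined avalanches can be scale-free in interacting networks away from a transition [9]. Petrillo proved that a stationary exponential Hawkes process is exactly a Poisson process with a random rate, this rate being itself a branching process [10].

Closest to our mechanism is the work of Neto, Spitzner and Priesemann [11]. They showed numerically that overlap between electrodes can give subcritical networks a size exponent near $3/2$, at suitable spacings and bin sizes. Poisson neurons gave no power law in their setting.

Here we prove that the LFP of independent neurons can display all three branching exponents, with no common input and no slow variable. The example uses three-dimensional tissue and a dense linear probe, and groups peaks by spatial contiguity. We also show that the triple $(3/2,2,3/2)$ cannot describe the tails of any avalanche distribution.

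## II. Avalanches in the field potential of independent neurons

We consider $n$ independent, identically distributed neurons. Each carries a fixed finite number of point sources, with deterministic real weights $w_k$ and random positions $y_k\in\mathbb R^3$. Each $y_k$ has a continuous, compactly supported density $\rho_k$. Distinct sources of one neuron are at least a fixed distance $d_0>0$ apart. Up to a constant, a unit current in the neuron creates the potential

$$g(x)=\sum_k\frac{w_k}{|x-y_k|}.$$

A single source gives the formula used in [4]. Two sources of opposite weights give a neuron that conserves current.

The probe is a straight segment, identified with $[0,1]$, with electrodes at $x_i=i/N$ for $0\le i\le N$. We assume that it lies inside the tissue, meaning that $\rho=\sum_k w_k^2\rho_k$ is positive on it.

Neuron $j$ fires as a Poisson process of constant rate $\nu>0$, independently of all positions. Its current $I_j$ is its spike train convolved with a waveform $h\not\equiv0$. We assume that $h\in C^4(\mathbb R)$ and that $h,\dots,h^{(4)}$ decay exponentially. This covers an exponential synapse followed by a smooth low-pass filter. The LFP is $\sum_jg_j(x)I_j(t)$, and each channel is normalized by its temporal mean and standard deviation:

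$$U_i^n(t)=\frac{\sum_{j=1}^n g_j(x_i)\,\big(I_j(t)-\nu\int h\big)}{\big(\nu\|h\|_2^2\sum_{j=1}^n g_j(x_i)^2\big)^{1/2}}.$$

Fix any threshold $u>0$. Negative peaks are treated by changing the sign of $h$.

**Definition.** An *excursion* is a maximal time interval on which a channel exceeds $u$. Two excursions are linked if they lie on adjacent electrodes and overlap in time. An *avalanche* is a connected class of excursions, and its *size* $S$ is the number of electrodes it recruits. Each of these electrodes contributes one *event*, at the first time it attains its largest value in the avalanche. We list the event times as $t_1,\dots,t_S$ in the order of the electrodes. The *duration* is $T=\max_k t_k-\min_k t_k$.

Events are thus LFP peaks, as in [1,4]. They are grouped by contiguity, as is done for imaging data [12], whereas [1,4] group them by empty time bins.

Take the empirical law of $(S,(t_k-t_1)_{k\le S})$ over all avalanches contained in a recording window $(0,L)$. We show in Section III B that, for each large $N$, it converges to a deterministic law $P_N$ as $n\to\infty$ and then $L\to\infty$.

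**Theorem 1.** *There is a positive random variable $\Theta$, with $E[\Theta]$ and $E[1/\Theta]$ finite, for which the following hold as $N\to\infty$.*

*(a) Under $P_N$, the vector $(S,(\sqrt N(t_k-t_1))_{k\le S})$ converges in law to $(S,(\Theta G_k)_{k\le S})$. In the limit, $S$, $\Theta$ and $G$ are independent, $G$ is a standard Gaussian random walk with $G_1=0$, and*

$$P(S\ge s)=s^{-1/2},\qquad s=1,2,3,\dots\tag{2}$$

*(b) For any positive integers $s_N=o(N)$, we have $P_N(S\ge s_N)\sim s_N^{-1/2}$. If also $s_N\to\infty$, then conditionally on $S\ge s_N$, the variable $T\sqrt{N/S}$ converges in law to $\Theta R$. Here $R$ is the range of an independent standard Brownian motion on $[0,1]$.*

Part (b) extends the power law to every scale that is small compared with the array.

**Theorem 2.** *In the limit law of Theorem 1(a), write $t_k=\Theta G_k$ and let $T$ be the corresponding duration. Then $T$ has a density $f_T$ on $(0,\infty)$. As $t\to\infty$,*

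$$f_T(t)\sim\sqrt{8/\pi}\;E[\Theta]\;t^{-2},\tag{3}$$

*and for every continuous function $\varphi$ on $[0,1]$,*

$$\frac1{t^2}\,E\Big[\sum_{k=1}^S\varphi\Big(\frac{t_k-\min_jt_j}{T}\Big)\,\Big|\,T=t\Big]\longrightarrow\frac{E[1/\Theta]}{E[\Theta]}\int_0^1\varphi(y)F(y)\,dy,\tag{4}$$

*where $F$ is the continuous extension to $[0,1]$ of*

$$F(y)=4\pi\,y(1-y)\,\frac{\cos\pi y+2y-1}{\sin2\pi y}.\tag{5}$$

Equations (2) and (3) give $\tau=3/2$ and $\alpha=2$. Since $F>0$ on $(0,1)$, taking $\varphi=1$ in (4) gives $\gamma=2$, so (1) holds. For general $\varphi$, equation (4) is the shape collapse: the mean event rate, divided by $t^{\gamma-1}$, converges weakly to a multiple of $F$.

## III. Avalanches and Coulomb's law

Near one of its peaks, a channel looks like a parabola in time. As we move along the probe, the height of this parabola and the time of its vertex perform two independent random walks. The first walk determines how many electrodes exceed the threshold, and the second determines when they peak. This section makes that description rigorous. Throughout, $C$ denotes a positive constant depending only on the model and on $u$.

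### A. Spatial roughness of the potential

Let $\sigma(x)^2=E[g(x)^2]$. This is finite because $|y|^{-2}$ is locally integrable in $\mathbb R^3$. It is positive on the probe because, with positive probability, a source of nonzero weight is arbitrarily close to $x$ while the others stay away. Put

$$c(x,x')=\frac{E[g(x)g(x')]}{\sigma(x)\sigma(x')},\qquad\kappa(x)=\frac{4\pi\rho(x)}{\sigma(x)^2}.$$

The next lemma is a local form of a classical fact: the Newtonian potential of white noise in $\mathbb R^3$ is Lévy's Brownian motion (see [13]).

**Lemma 1.** *The function $\kappa$ is continuous and positive on the probe. Uniformly as $|x-x'|\to0$,*

$$2\big(1-c(x,x')\big)=(\kappa(x)+o(1))\,|x-x'|.\tag{6}$$

*In particular, $1-c(x,x')\le C|x-x'|$ on the whole probe.*

*Proof.* Set $\varepsilon=|x-x'|$, $\eta=\varepsilon^{1/5}$ and $\Delta(y)=|x-y|^{-1}-|x'-y|^{-1}$. The Fourier transform of $1/|y|$ is $4\pi/|k|^2$, so Plancherel's formula gives

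$$\int_{\mathbb R^3}\Delta^2=16\,\varepsilon\int_0^\infty\frac{q-\sin q}{q^3}\,dq=4\pi\varepsilon .$$

For $|y-x|\ge2\varepsilon$ we have $|\Delta(y)|\le2\varepsilon/|y-x|^2$. The region $|y-x|\ge\eta$ therefore contributes $O(\varepsilon^2/\eta)=o(\varepsilon)$. Uniform continuity of $\rho_k$ yields $E[\Delta(y_k)^2]=(4\pi\rho_k(x)+o(1))\varepsilon$.

Of two distinct sources, at least one is at distance $d_0/2$ or more from $x$. Hence $|\Delta(y_k)\Delta(y_l)|\le C\varepsilon(|\Delta(y_k)|+|\Delta(y_l)|)$, which has mean $O(\varepsilon^{3/2})$. It follows that

$$E[(g(x)-g(x'))^2]=(4\pi\rho(x)+o(1))\,\varepsilon.\tag{7}$$

In particular, $\sigma$ and $\kappa$ are continuous.

Next, write $\sigma(x)^2-\sigma(x')^2=E[(g(x)-g(x'))(g(x)+g(x'))]$. Let $H$ be the event that some source is within $\eta$ of $x$. We have $E[(g(x)+g(x'))^2;H]\le C\eta$, so $H$ contributes $O(\sqrt{\varepsilon\eta})$ by Cauchy–Schwarz. Its complement contributes $O(\varepsilon/\eta^2)$. Thus $(\sigma(x)-\sigma(x'))^2=O(\varepsilon^{6/5})$.

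The left side of (7) equals $(\sigma(x)-\sigma(x'))^2+2\sigma(x)\sigma(x')(1-c(x,x'))$, which proves (6). ∎

### B. Statistics in the large population regime

Let $r(t)=\|h\|_2^{-2}\int h(v)h(v+t)\,dv$ and $\lambda=-r''(0)>0$. Fix a large $N$.

Apply the central limit theorem in the Hilbert space $H^3(0,L)^{N+1}$ to the numerators of $U^n$, and the law of large numbers to the denominators. By Sobolev embedding, $U^n$ converges in law in $C^2[0,L]^{N+1}$ to the centered stationary Gaussian process with covariance

$$E[U_i(t)U_j(t')]=c(x_i,x_j)\,r(t-t').\tag{8}$$

This process has $C^3$ paths. It is ergodic, since $r(t)\to0$. Each channel has a spectral density, so its values and first two derivatives at distinct times form a nondegenerate vector. By (6), the pair $(U_i(t),U_{i+1}(t))$ is also nondegenerate.

Bulinskaya's lemma states that a $C^1$ random map from an open subset of $\mathbb R^d$ to $\mathbb R^{d+1}$, with locally bounded one-point densities, almost surely has no zero [14, Chap. 6]. Consequently, almost surely:

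- all threshold crossings are transversal;
- adjacent channels never cross the threshold simultaneously;
- the critical points of each channel are nondegenerate and have distinct values.

Also, no channel equals $u$ at time $0$ or $L$. At such a path, a small $C^2$ perturbation preserves all links and moves the event times continuously. The list of avalanches contained in $(0,L)$ therefore converges in law to that of $U$.

Since $u>0$, all channels of $U$ are simultaneously below threshold with positive probability. By ergodicity, all its avalanches are bounded in time. Call a local maximum above $u$ a *peak*, and let $m(A)\ge S(A)$ be the number of peaks in the avalanche $A$. For a bounded function $f$ of the size and relative event times, define

$$\Lambda_N(f)=E\sum_{\text{peaks during }[0,1]}\frac{f(A)}{m(A)},$$

where the sum runs over all electrodes and $A$ is the avalanche containing the peak. This weighting is the usual way of counting clumps [15].

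At most $2(N+1)$ avalanches meet the endpoints of $[0,L]$. By the ergodic theorem, $L^{-1}\sum_{A\subset(0,L)}f(A)\to\Lambda_N(f)$ almost surely. Set

$$P_N(f)=\Lambda_N(f)/\Lambda_N(1).$$

We have shown that, for bounded continuous $f$ and $\eta>0$, the empirical mean $\bar f_{n,L}$ satisfies

$$\lim_{L\to\infty}\limsup_{n\to\infty}P\big(|\bar f_{n,L}-P_N(f)|>\eta\big)=0 .$$

To compute $\Lambda_N$, fix an electrode $i$ and write

$$U_j=c(x_i,x_j)Z+\xi_j,\qquad Z=U_i.$$

By the product form of (8), the stationary process $\xi$ is independent of the whole process $Z$.

Let $p$ be the density of $(Z(0),Z'(0),Z''(0))$ and put $\omega(z,a)=a\,p(z,0,-a)$ for $a>0$. Let $Z^{z,a}$ be $Z$ conditioned on this vector being $(z,0,-a)$. It can be realized as a fixed Gaussian process plus a deterministic $C^2$ function that is linear in $(z,a)$.

We use Rice's formula in the form of the Slepian model for local maxima [14,16]. For a bounded functional $\Psi$ of the path, it gives

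$$E\sum_{\substack{t\in[0,1]\\ t\text{ peak of }U_i}}\Psi(U(t+\cdot))=\int_u^\infty\!dz\int_0^\infty\!da\;\omega(z,a)\,E\,\Psi\big((c(x_i,x_j)Z^{z,a}+\xi_j)_j\big).\tag{9}$$

This is the scalar formula for $Z$, applied after averaging over $\xi$. Since $p$ is a nondegenerate Gaussian density,

$$\sup_z\omega(z,a)\le Ca\,e^{-a^2/C}.\tag{10}$$

### C. Analytical derivations in the dense array regime

We first bound the contribution of large avalanches.

**Lemma 2.** *There is $c_0>0$ such that, for every $i$ and $1\le M\le c_0N$, the conditioned field in (9) satisfies*

$$P\big(U_j(0)\le u\text{ for some }|j-i|\le M\big)\le\min\Big\{1,\frac{CM}{N(z-u)^2}\Big\}.\tag{11}$$

*Moreover, $\Lambda_N(S\ge M)\le C\sqrt{N/M}$ for all integers $1\le M\le N$.*

*Proof.* We have $\xi_i=0$. The variable $\xi_j(0)-\xi_k(0)$ is an orthogonal projection of $U_j(0)-U_k(0)$, so its variance is at most $C|j-k|/N$. By Dudley's bound and Gaussian concentration, $D=\max_{|j-i|\le M}|\xi_j(0)|$ satisfies $E[D^2]\le CM/N$.

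Choose $c_0$ so that $c(x_i,x_j)\ge1/2$ in this window. The event in (11) then forces $z-u\le2D+CM/N$, and Chebyshev's inequality gives (11).

Call a peak of electrode $i$ *marked* if, at that instant, some electrode within $M$ positions is at or below threshold. By (9)–(11), marked peaks occur on each electrode at rate at most $C\sqrt{M/N}$. The same bound holds for $M>c_0N$, because the rate of all peaks on one electrode is a finite constant.

An avalanche of size at least $M$ contains an electrode whose index is a multiple of $M$. Let $i$ be the smallest such index. If $i>0$, the avalanche does not reach $i-M$, so its peaks on electrode $i$ are marked. The rate of these avalanches is therefore at most $C+(N/M)\,C\sqrt{M/N}$. ∎

*Proof of Theorem 1.* We treat two cases together. In the *discrete case*, $s=1$. In the *continuous case*, $s=s_N\to\infty$ with $s/N\to0$.

**Step 1: the field near a peak.** Let $x_i\to x\in(0,1)$, and set

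$$\delta=\sqrt{\kappa(x_i)\,s/N},\qquad Y^N(v,t)=\xi_{i+sv}(t)/\delta,\qquad v\in s^{-1}\mathbb Z.$$

Every bounded range of $v$ eventually lies within the probe. In the continuous case we interpolate linearly in $v$. By (6) and (8), the covariance of $Y^N$ converges to

$$\tfrac12\big(|v|+|v'|-|v-v'|\big)\,r(t-t').$$

The increments of $Y^N$, $\partial_tY^N$ and $\partial_t^2Y^N$ have variance at most $C(|v-v'|+|t-t'|^2)$. These Gaussian fields are thus tight, by Kolmogorov's criterion. Using Skorokhod's representation, we may assume that they converge almost surely and locally uniformly to a field $Y$ and its time derivatives, all independent of $Z$. Because $r'(0)=0$, the processes

$$B(v)=Y(v,0),\qquad\widetilde B(v)=\partial_tY(v,0)/\sqrt\lambda$$

are independent two-sided standard Brownian motions. In the discrete case they are restricted to $\mathbb Z$.

Fix $a,b>0$ and put $z=u+\delta b$ in (9). Uniformly for bounded $v$, the conditioned field is

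$$U_{i+sv}(t)=(1+O(\delta^2))\,Z^{z,a}(t)+\delta Y^N(v,t),$$

where the first factor does not depend on $t$. Choose a random $\eta>0$ such that $(Z^{u,a})''<-a/2$ on $[-\eta,\eta]$. For large $N$, all these channels have second derivative below $-a/2$ on $[-\eta,\eta]$, and they are below $u$ at $\pm\eta$.

The derivative of such a channel at time zero is $\delta\,\partial_tY^N(v,0)$. Its unique maximum in $[-\eta,\eta]$ therefore occurs at a time of order $\delta$, where the second derivative is $-a+o(1)$. That time is

$$t(v)=\frac{\delta\sqrt\lambda}{a}\,\widetilde B(v)+o(\delta).\tag{12}$$

The maximum exceeds the value at time zero by $O(\delta^2)$, so both are equal to

$$u+\delta\,(b+B(v))+o(\delta).\tag{13}$$

**Step 2: the avalanche containing the peak.** Let $J$ be the maximal interval containing zero on which $b+B>0$. It is an interval of $\mathbb Z$ or of $\mathbb R$, according to the case, and $|J|$ denotes its cardinality or length. Almost surely $J$ is bounded. Moreover, $b+B$ is strictly negative at the two neighboring integers in the discrete case, and at points arbitrarily close to both endpoints in the continuous case.

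By (13), the electrodes in any compact subinterval of $J$ are eventually all above threshold at time zero. They thus belong to the avalanche. Just beyond each end of $J$, some electrode stays below threshold throughout $[-\eta,\eta]$. All electrodes between these two are below threshold at times $\pm\eta$. The avalanche is therefore confined to this box, and by concavity it has exactly one peak on each electrode it recruits.

It follows that $m=S$ eventually, that $S/s\to|J|$, and that the event times are given by (12). Put $\theta=\sqrt{\lambda\kappa(x)}/a$.

In the discrete case, $(\sqrt N(t_k-t_1))_k$ converges to $\theta$ times the increments of $\widetilde B$ from the left end of $J$. Given $J$, these increments form a standard Gaussian walk.

In the continuous case, $T\sqrt{N/S}$ converges to $\theta|J|^{-1/2}$ times the range of $\widetilde B$ on $J$. Given $J$, this limit has the law of $\theta R$.

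**Step 3: summation over peaks.** Fix an integer $K$ and a bounded continuous function $\phi$. Its argument is $(S,(\sqrt N(t_k-t_1))_k)$ in the discrete case and $T\sqrt{N/S}$ in the continuous case. Let $f=\mathbf 1_{\{s\le S\le Ks\}}\,\phi$. Formula (9) gives

$$\sqrt{\frac sN}\,\Lambda_N(f)=\frac1N\sum_{i=0}^N\sqrt{\kappa(x_i)}\int_0^\infty\!db\int_0^\infty\!da\;\omega(u+\delta b,a)\,E\Big[\frac{s f}{m}\Big].$$

On the support of $f$ we have $s/m\le1$. Also, if $S\le Ks\le N$, some electrode within $Ks$ positions of $i$ is at or below threshold at time zero. By (10) and (11), for large $N$ and every $i$, the integrand is bounded by

$$C\|\phi\|_\infty\min(1,K/b^2)\,a\,e^{-a^2/C}.$$

Write the sum as an integral over $x$, with $i=\lceil Nx\rceil$; the term $i=0$ is $O(1/N)$. Step 2 and dominated convergence give the limit

$$\int_0^1\!dx\,\sqrt{\kappa(x)}\int_0^\infty\!da\;\omega(u,a)\int_0^\infty\!db\;E\Big[\frac{\mathbf 1_{\{1\le|J|\le K\}}}{|J|}\,\phi\Big],\tag{14}$$

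where $\phi$ is evaluated at the limits found in Step 2. In the continuous case we have used that $|J|$ has no atoms.

Draw $(x,a)$ with density proportional to $\sqrt{\kappa(x)}\,\omega(u,a)$, and define

$$\Theta=\sqrt{\lambda\kappa(x)}/a.\tag{15}$$

By (10), both $E[\Theta]$ and $E[1/\Theta]$ are finite.

**Step 4: the size law.** In (14), the variable $|J|$ is weighted by the measure

$$Q(d\ell)=\frac1\ell\int_0^\infty P(|J|\in d\ell)\,db,$$

which depends on neither $x$ nor $a$. We claim that

$$Q([\ell,\infty))=(2\pi\ell)^{-1/2},\tag{16}$$

for integers $\ell\ge1$ in the discrete case and for real $\ell>0$ in the continuous case.

In the continuous case, $|J|$ is the sum of two independent Brownian hitting times of a level at distance $b$. Its density is $2b(2\pi\ell^3)^{-1/2}e^{-2b^2/\ell}$. Integrating in $b$ gives $Q(d\ell)=\frac12(2\pi)^{-1/2}\ell^{-3/2}d\ell$, which proves (16).

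In the discrete case, let $X$ be a standard Gaussian walk with $X_0=0$. There are $k$ integer intervals of cardinality $k$ containing zero. For each of them, the $b$-integral can be extended to $\mathbb R$, since positivity at zero already imposes $b>0$. Change variable to the value $b'$ of $b+B$ just to the left of the interval. All $k$ contributions are then equal, so

$$Q(\{k\})=\int_{-\infty}^0P\big(b'+X_1>0,\dots,b'+X_k>0,\ b'+X_{k+1}<0\big)\,db'.$$

The walk eventually falls below every level. Summing over $k\ge\ell$ therefore gives

$$Q([\ell,\infty))=E\Big(\min_{1\le j\le\ell}X_j\Big)^+=E\min_{1\le j\le\ell}X_j-E\min_{0\le j\le\ell}X_j=M_\ell-M_{\ell-1},$$

where $M_\ell=E\max_{0\le j\le\ell}X_j$. (Molchan used a similar link between survival and expected maxima [17].) Kac's formula [18] states that $M_\ell=\sum_{j=1}^{\ell}E[X_j^+]/j$. Since $E[X_\ell^+]=\sqrt{\ell/2\pi}$, this proves (16).

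**Step 5: conclusion.** Lemma 2 gives $\sqrt{s/N}\,\Lambda_N(S>Ks)\le C/\sqrt K$, so we may let $K\to\infty$ in (14). We obtain

$$\sqrt{s/N}\;\Lambda_N(\mathbf 1_{\{S\ge s\}}\phi)\longrightarrow C_*\,E[\phi],\qquad C_*=\frac1{\sqrt{2\pi}}\int_0^1\sqrt{\kappa(x)}\,dx\int_0^\infty\omega(u,a)\,da.$$

The expectation is taken under the limit law stated in (a) in the discrete case, and under that of $\Theta R$ in the continuous case.

Taking $s=1$ and $\phi=1$ gives $\Lambda_N(1)\sim C_*\sqrt N$. Dividing by this quantity proves (a), and proves (b) when $s_N\to\infty$. For constant $s_N$, (b) follows from (a). Every subsequence of $(s_N)$ has a further subsequence of one of these two types, which completes the proof. ∎

## IV. Durations and collapse of avalanche shapes

*Proof of Theorem 2.* Write the law of $1/\Theta$ as $\chi(z)\,dz/z$. By (10) and (15), the function $\chi$ is continuous and positive on $(0,\infty)$, and

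$$\chi(z)\le Cz^2e^{-z^2/C},\qquad\int_0^\infty\frac{\chi(z)}{z^2}\,dz=E[\Theta],\qquad\int_0^\infty\chi(z)\,dz=E[1/\Theta].$$

For $s\ge2$, let $R_s$ be the range of $G_1,\dots,G_s$, and set

$$\Phi_s=\sum_{k\le s}\varphi\Big(\frac{G_k-\min_{j\le s}G_j}{R_s}\Big),\qquad p_s=s^{-1/2}-(s+1)^{-1/2}.$$

Given $S=s$ and $G$, the duration $T=\Theta R_s$ has density $\chi(R_s/t)/t$. Therefore

$$t f_T(t)=\sum_{s\ge2}p_s\,E[\chi(R_s/t)],\qquad t f_T(t)\,E[\Phi_S\mid T=t]=\sum_{s\ge2}p_s\,E[\Phi_s\,\chi(R_s/t)].\tag{17}$$

The second identity specifies the version of the conditional expectation used in (4).

By Donsker's theorem, $(R_s/\sqrt s,\Phi_s/s)$ converges in law to $(R,\Phi)$. Here $R$ is the range of a standard Brownian motion $W$ on $[0,1]$, and

$$\Phi=\int_0^1\varphi\Big(\frac{W_v-\min W}{R}\Big)dv.$$

Doob's inequality gives $E[R_s^2]\le Cs$. For $s\ge3$, the event $R_s\le y$ bounds the increments of the walk over its two halves. These are independent, so $P(R_s\le y)\le Cy^2/s$. Since $\chi(z)\le C\min(z^2,e^{-z})$, we get, for $t\ge1$ and $s\ge2$,

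$$E[\chi(R_s/t)]\le C\min(s/t^2,\;t^2/s).$$

Write the sums in (17) as integrals, with $s=\lceil t^2v\rceil$, and use $p_s\sim\frac12s^{-3/2}$. After rescaling, the integrands are dominated by multiples of $v^{-3/2}\min(v,1/v)$ and $v^{-1/2}\min(v,1/v)$. Both functions are integrable, so

$$t^2f_T(t)\to\frac12\int_0^\infty v^{-3/2}E[\chi(\sqrt vR)]\,dv=E[R]\,E[\Theta],$$

$$f_T(t)\,E[\Phi_S\mid T=t]\to\frac12\int_0^\infty v^{-1/2}E[\Phi\,\chi(\sqrt vR)]\,dv=E[\Phi/R]\,E[1/\Theta].$$

Since $E[R]=\sqrt{8/\pi}$, the first limit is (3). The Appendix shows that

$$E[\Phi/R]=\sqrt{8/\pi}\int_0^1\varphi(y)F(y)\,dy.\tag{18}$$

Dividing the second limit by the first gives (4). ∎

## V. The size–duration exponent cannot be smaller

Our example has $\gamma=2$, whereas [4] reported $\gamma=3/2$ with the same $\tau$ and $\alpha$. An elementary argument shows that half of relation (1) holds regardless of the dynamics.

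**Proposition 3.** *Let $S,T\ge0$ be random variables, and let $1<\tau<2$, $\alpha>1$ and $\gamma>0$. Suppose that, for some positive constants $C_1,C_2,C_3$,*

$$P(S>s)\ge C_1s^{1-\tau},\qquad P(T>t)\le C_2t^{1-\alpha}$$

*for all large $s$ and $t$, and that $E[S\mid T]\le C_3(1+T)^\gamma$. Then $\gamma\ge(\alpha-1)/(\tau-1)$.*

*Proof.* Put $\beta=\tau-1\in(0,1)$. The first assumption gives $E[S^\beta]=\infty$. The conditional Jensen inequality gives $E[S^\beta]\le C_3^\beta\,E[(1+T)^{\gamma\beta}]$, which is finite if $\gamma\beta<\alpha-1$. ∎

Thus $\tau=3/2$ and $\alpha=2$ force $\gamma\ge2$, and our example attains this bound. The values $(3/2,2,3/2)$ can be slopes fitted on finite ranges, but they cannot all be asymptotic exponents.

## VI. Discussion

We have examined how far the surrogate argument of [4] can be taken for field potentials. The contributions are as follows.

(i) In the dense-probe limit, independent neurons of constant rate produce the exact size law $P(S\ge s)=s^{-1/2}$. On an array of $N$ electrodes, it holds asymptotically at all sizes $o(N)$.

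(ii) The limiting avalanches have exponents $(3/2,2,2)$, satisfy the crackling relation and collapse onto the curve (5). The size law, the exponents and the curve do not depend on the threshold, the firing rate, the waveform or the distribution of the sources.

(iii) No system with these size and duration exponents has a smaller $\gamma$.

The scale invariance comes from the singularity of Coulomb's law near each source, which makes the potential locally Brownian along the probe. Within an avalanche, the spread of peak times grows as the square root of the number of electrodes recruited, although nothing propagates in the tissue.

Theorems 1 and 2 concern point sources in three dimensions, a linear probe and grouping by contiguity. They do not cover avalanches delimited by empty bins in a pooled signal, or the planar simulations of [4]. The duration is the spread of the peak times, of order $\sqrt{S/N}$, and should not be confused with the longer time spent above threshold. Finally, our order of limits places many sources between neighboring electrodes, and we give no rate of convergence.

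One difference from critical branching remains. Long branching avalanches have a parabolic mean shape, whereas $F(y)/(y(1-y))$ tends to $4$ at the endpoints and equals $2\pi-4$ at the center. For this kind of recording, neither the exponents, nor relation (1), nor the existence of a collapse distinguishes independent neurons from critical branching, but the form of the collapsed curve does.

## Appendix: Computation of the scaling function

We prove (18). It suffices to take $\varphi\ge0$. Let $\mu$ be the image of the measure $s^{-3/2}\mathbf 1_{\{0<v<s\}}\,ds\,dv\,P(dW)$ under

$$(\ell,\ell')=\Big(W_v-\min_{[0,s]}W,\ \max_{[0,s]}W-W_v\Big).$$

For integrable $\psi\ge0$, Brownian scaling gives

$$\int\varphi\Big(\frac\ell{\ell+\ell'}\Big)\psi(\ell+\ell')\,d\mu=\int_0^\infty s^{-1/2}E[\Phi\,\psi(\sqrt sR)]\,ds=2E[\Phi/R]\int_0^\infty\psi.\tag{19}$$

Seen from time $v$, the past and future of $W$ are independent Brownian motions. If $\zeta$ is the Brownian exit time from $(-\ell,\ell')$, it follows that

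$$\mu([0,\ell]\times[0,\ell'])=\int_0^\infty\!\!\int_0^\infty(s_1+s_2)^{-3/2}P(\zeta>s_1)P(\zeta>s_2)\,ds_1\,ds_2.$$

Insert $s^{-3/2}=\frac2{\sqrt\pi}\int_0^\infty\beta^{1/2}e^{-\beta s}d\beta$ and set $\beta=2q^2$. The classical formula $E[e^{-2q^2\zeta}]=\cosh(q(\ell-\ell'))/\cosh(q(\ell+\ell'))$ then gives

$$\mu([0,\ell]\times[0,\ell'])=\sqrt{\frac8\pi}\int_0^\infty\Big(1-\frac{\cosh q(\ell-\ell')}{\cosh q(\ell+\ell')}\Big)^2\frac{dq}{q^2}.$$

We differentiate in $\ell$ and $\ell'$ under the integral. This is allowed because the derivatives are bounded near $q=0$ and decay exponentially in $q$, locally uniformly in $\ell,\ell'>0$. Put $y=\ell/(\ell+\ell')$ and $d=2y-1$. After rescaling $q$, the density of $\mu$ is $\sqrt{8/\pi}\;\mathcal I(d)/(\ell+\ell')$, where

$$\mathcal I(d)=\int_0^\infty\Big(\frac2{\cosh^2q}+\frac{4\cosh(qd)}{\cosh^3q}-\frac{6\cosh^2(qd)}{\cosh^4q}\Big)dq.$$

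For $|z|<k$, the beta integral gives

$$\int_0^\infty\frac{\cosh(qz)}{\cosh^kq}\,dq=\frac{2^{k-2}}{\Gamma(k)}\,\Gamma\Big(\frac{k+z}2\Big)\Gamma\Big(\frac{k-z}2\Big).$$

Combining this with the reflection formula, we find

$$\mathcal I(d)=\pi(1-d^2)\Big(\frac1{\cos(\pi d/2)}-\frac{2d}{\sin\pi d}\Big)=2F(y).$$

The change of variables from $(\ell+\ell',y)$ to $(\ell,\ell')$ has Jacobian $\ell+\ell'$. The left side of (19) therefore equals $2\sqrt{8/\pi}\,\big(\int_0^1\varphi F\big)\big(\int_0^\infty\psi\big)$, which proves (18). ∎
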